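# Parameterizing MAX PLANAR SUBGRAPH above Its Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected graph on $n$ vertices has a planar subgraph with $n-1$ edges. We show that asking for $k$ more edges can encode $\Theta(k\log k)$ bits of search. In polynomial time, 3-SAT with $m$ clauses reduces to this question with $k=O(m/\log m)$. So does binary constraint satisfaction with $N$ variables, degree three and domain size at most $N^{\epsilon}$, with $k=O(N)$; here $\epsilon>0$ is a small absolute constant. We also give a $2^{O(k\log k)}+n^{O(1)}$ time algorithm and a kernel with $O(k^2)$ edges. The exponent of the kernel is optimal unless NP ⊆ coNP/poly. If the constraint problem has no $2^{o(N\log N)}$ time algorithm, then the exponent of the running time is optimal as well. Under the same assumption, the question stays fixed parameter tractable when the guarantee is raised by $O(\log n/\log\log n)$, but not when it is raised by an efficiently computable amount between $\omega(\log n/\log\log n)$ and $n/2$.

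## 1 Introduction

This paper concerns the maximum number $\mathrm{opt}(G)$ of edges in a planar subgraph of a connected $n$-vertex graph $G$. A spanning tree shows that $\mathrm{opt}(G)\ge n-1$, and trees attain this bound. For an *offset* $f:\mathbb N\to\mathbb N$, consider the parameterized problem

$$Q_f=\{(G,k):\ \mathrm{opt}(G)\ge n-1+f(n)+k\}.$$

MAX PLANAR SUBGRAPH is one of ten problems for which Mahajan, Raman and Sikdar [19, Theorem 3] showed that a linear offset rules out fixed parameter tractability unless P = NP. They left open the problem $Q_0$, which has no offset. Their hardness results, and those of the journal version [20], concern offsets polynomial in the input size. We ask how small a hard offset can be, which amounts to asking for the best running time for $Q_0$.

Several of the ten problems have since been shown tractable above their tight bounds, among them MAX EXACT $c$-SAT [1], linear equations modulo 2 [5], MAX ACYCLIC SUBGRAPH [10] and MAX CUT [6]; see also the survey [11]. The spanning tree guarantee has been studied for acyclic subgraphs [13] and for MAX CUT, where time $8^kn^{O(1)}$ suffices [18]. We know of no such study for planar subgraphs. General tools do put $Q_0$ in FPT: a NO-instance has no $k$ disjoint cycles and hence has bounded treewidth [7], and a minimal solution is a subdivision of one of boundedly many graphs. A maximum planar subgraph can also be found in time $2^{O(n)}$ [3].

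Our main result is a pair of unconditional reductions to $Q_0$, in which each unit of the parameter carries $\Omega(\log k)$ bits of a solution.

The first reduction shows that a $2^{O(k)}n^{O(1)}$ algorithm, like the one for MAX CUT, would solve 3-SAT with $m$ clauses in time $2^{O(m/\log m)}$. Refutations of the Exponential Time Hypothesis have recently been reported [4, 22], and we do not assume that hypothesis. Kundu et al. [14], who build on these reports, work with the bound $2^{O(m/\sqrt{\log m})}$ for 3-SAT. Even a $2^{o(k\sqrt{\log k})}n^{O(1)}$ algorithm for $Q_0$ would improve on it.

The second reduction starts from constraints over a domain of polynomial size. It gives a lower bound that matches our algorithm, under an assumption stated as Hypothesis 1 below.

Section 2 contains the definitions. In Section 3, we give the kernel and the algorithm. In Section 4, we prove the two reductions, locate the threshold for the offset under Hypothesis 1, and prove the lower bound for kernels. Section 5 lists some remaining questions.

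## 2 Preliminaries

Graphs are simple unless stated otherwise, and logarithms are to base 2. An *oriented graph* is a simple graph with a direction on each edge; its degrees, distances and girth are those of the underlying graph. We write $X+F$ for the multigraph obtained by adding the edges $F$ to $X$. A *kernel* is a polynomial-time map to an equivalent instance whose size and parameter are bounded in terms of $k$. In a *generalized kernel*, the output may be an instance of another problem.

MAX PLANAR SUBGRAPH

- INSTANCE: A connected graph $G$ on $n\ge3$ vertices.
- QUESTION: Find a planar subgraph with as many edges as possible.
- BOUNDS: $n-1\le \mathrm{opt}(G)\le 3n-6$, both tight.

The *cycle rank* $\mu(G)$ is $|E(G)|-|V(G)|$ plus the number of components. It is additive over blocks and is unchanged by subdividing an edge. Deleting an edge lowers it by one, unless the edge is a bridge. Let $\mathrm{ex}(G)$ be the largest cycle rank of a planar subgraph of $G$. In a connected graph, any planar subgraph can be made connected and spanning by adding bridges. Hence $\mathrm{opt}(G)=n-1+\mathrm{ex}(G)$, and $Q_0$ asks whether $\mathrm{ex}(G)\ge k$.

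SPARSE CSP

- INSTANCE: A graph of maximum degree three on $N$ variables, a domain of size $D$, and a table of allowed pairs of values for each edge.
- QUESTION: Is there an assignment that is allowed on every edge?

A 3-SAT formula with $m$ clauses gives an instance with $D=3$ and $N\le4m$. Take a variable for each occurrence, join the occurrences of each Boolean variable by a path of equalities, and let a variable for each clause select a true literal.

**Hypothesis 1.** *For every $\epsilon>0$, SPARSE CSP with $D\le N^\epsilon$ has no $2^{o(N\log N)}$ time algorithm.*

This says that exhaustive search is optimal up to a constant factor in the exponent. It is not a standard hypothesis. The reported algorithms [4, 22] concern clauses of fixed width, whereas a constraint here involves $\Theta(\log N)$ bits, and we know of no refutation. Only the consequences of our reductions depend on it.

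We use the following graphs.

**Proposition 1** (Lubotzky, Phillips and Sarnak [17]). *There is $c_0>0$ such that, for every large $\ell$, one can construct in time $\ell^{O(1)}$ a 594-regular bipartite graph of girth at least $c_0\log \ell$ whose sides have size $\ell'\in[\ell,2\ell]$. For sets $A,B$ on opposite sides, the number of edges between them satisfies*

$$e(A,B)\le 594\,|A||B|/\ell'+49\sqrt{|A||B|}.\tag{1}$$

These are the bipartite Ramanujan graphs $X^{593,q}$. A suitable prime $q$ exists by the prime number theorem for arithmetic progressions. Inequality (1) is the expander mixing lemma, since $2\sqrt{593}<49$.

## 3 Parameterizing above the Spanning Tree Bound

We begin with a weighted form of the Moore bound. The use of non-backtracking walks follows Alon, Hoory and Linial [2].

**Lemma 1.** *Let $K$ be a nonempty graph of minimum degree at least two with $\mu(K)\le\mu$. In polynomial time one can find a cycle $C$ of $K$ with $\prod_{v\in V(C)}(d_K(v)-1)\le(2\mu)^6$.*

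*Proof.* Put $B=2\mu$, and call vertices of degree at least three *branch vertices*. Since $\sum_v(d_K(v)-2)\le B-2$, there are fewer than $B$ branch vertices, and $d_K(v)-1<B$ for all $v$.

Start a uniformly random non-backtracking walk along a fixed edge $v_0v_1$. The walk $v_0\dots v_r$ has probability $1/\prod_{0<i<r}(d_K(v_i)-1)$. Stop when the walk repeats a vertex, or when it stands at a branch vertex and its probability is below $1/B$. The probability falls only on leaving a branch vertex, so every stopped walk has probability at least $B^{-2}$. In particular, we can list all stopped walks.

If a stopped walk repeats a vertex, it contains a cycle with product at most $B^4$. Otherwise there are more than $B$ stopped walks, and all are paths ending at branch vertices. Two of them have the same ends, and their union contains a cycle with product at most $B^6$. ■

We now remove cycles one at a time, as is usual in cycle packing [7, 16]. Let $G_1=G$ and $\mu=\mu(G)$. While $G_i$ has a cycle, do the following.

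1. Let $K_i$ be the 2-core of $G_i$, obtained by repeatedly deleting vertices of degree at most one. Let $C_i$ be the cycle of $K_i$ given by Lemma 1.
2. Pick an edge $e_i$ of $C_i$. For $v\in V(C_i)$, let $E_v$ be the set of edges of $K_i$ at $v$ that are not on $C_i$.
3. Obtain $G_{i+1}$ by deleting $e_i$ and these sets $E_v$.

We call this *peeling*. No cycle of $G_{i+1}$ meets $C_i$, so the cycles $C_i$ are vertex-disjoint. If there are $k$ of them, the answer is YES. Otherwise peeling ends with a forest $T$ after fewer than $k$ rounds, and in each round

$$\prod_{v\in V(C_i)}(|E_v|+1)\le(2\mu)^6.\tag{2}$$

**Theorem 1.** *If $\mu(G)\ge64k^2$, then $\mathrm{ex}(G)\ge k$. The problem $Q_0$ has a kernel with $O(k^2)$ edges.*

*Proof.* The case $k\le1$ is trivial. Suppose that $k\ge2$, $\mu\ge1$ and $\mathrm{ex}(G)<k$.

Let $v$ be a vertex of $K_1$, and let $J$ be a component of $K_1-v$ that receives $j\ge1$ edges from $v$. If $j\ge2$, keep these edges and a spanning tree of $J$. This graph is planar and has cycle rank $j-1\ge j/2$. If $j=1$, then $J$ contains a cycle, which we keep. The union of what we keep is planar and has cycle rank at least $d_{K_1}(v)/2$. Thus all degrees in $K_1$, and hence in every $K_i$, are below $2k$.

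By convexity, $x-1\le 2k\log x/\log(2k)$ for $1\le x\le2k$. The cycle rank is at most the number of deleted edges, so (2) gives

$$\mu\le k\left(1+\frac{12k\log(2\mu)}{\log(2k)}\right).$$

Write $\mu=2k^2y$. If $y\ge1$, this yields $2y\le25+6\log y$, and so $y<32$. This proves the first statement.

For the kernel, we may therefore assume $2\le\mu<64k^2$. Pass to the 2-core. It is a subdivision of a multigraph of minimum degree at least three, which has fewer than $3\mu$ edges. Shorten to length three each subdivided edge that is longer than that. The result is simple and connected, has fewer than $9\mu$ edges, and has the same value of ex. ■

Complete graphs show that the order $k^2$ in the first statement is best possible.

**Theorem 2.** *The problem $Q_0$ can be solved in time $2^{O(k\log k)}+n^{O(1)}$.*

*Proof.* Compute the kernel and peel it. Assume that peeling takes fewer than $k$ rounds.

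A YES-instance has a planar subgraph $P$ of minimum degree at least two with $\mu(P)=k$. We have $\sum_v(d_P(v)-2)\le2k$. So $P$ has at most $2k$ vertices of degree at least three, and the set $P_0$ of its edges at these vertices has size at most $6k$. Every vertex meets at most two edges of $E(P)\setminus P_0$. We guess

1. the set $P_0$ and the odd-degree vertices of $P$, in $k^{O(k)}$ ways;
2. which edges $e_i$ lie in $P$, in at most $2^k$ ways;
3. for each set $E_v$, its intersection with $E(P)\setminus P_0$, in at most $(|E_v|+1)^2$ ways.

By (2), the last step has at most $(2\mu)^{12k}=k^{O(k)}$ outcomes in all. The guesses determine the edges of $P$ outside $T$. A set of edges of a forest is determined by its odd-degree vertices and can be recovered by removing leaves. So the guesses determine $P$. We test each candidate for planarity and cycle rank. ■

## 4 Hardness Results

The following theorem accounts for the factor $\log k$ in Theorem 2.

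**Theorem 3.** *There is a constant $\epsilon>0$ such that each of the following problems has a deterministic polynomial-time many-one reduction to $Q_0$ with the stated parameter.*

| | *Problem* | *Parameter* |
|---|---|---|
| 1. | 3-SAT with $m$ clauses | $k=O(m/\log m)$ |
| 2. | SPARSE CSP with $N$ variables and $D\le N^{\epsilon}$ | $k=O(N)$ |

Here is the outline. An assignment is stored as a system of $O(k)$ disjoint paths through a network of depth $\Theta(\log k)$. We take a constant number of copies of the network and join their corresponding ends. A path repeated in every copy then forms a planar bundle of parallel paths. Constraints are imposed by identifying vertices within single copies, and by edges between the ends of the bundles. Large girth ensures that no other planar subgraph uses the graph as economically as the bundles do.

Storing $k\log k$ bits in a permutation is familiar from [15]. Large girth is used to control unintended cycles in the inapproximability proof for cycle packing [9]. Here we need the exact optimum over all planar subgraphs.

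We prove both items through one intermediate problem.

### 4.1 From routing to planar subgraphs

Let $Z$ be an oriented graph and let $h\ge1$. The *network* $Z^h$ has *nodes* $(u,i)$ for $u\in V(Z)$ and $0\le i\le h$. For every arc $uv$ and $0\le i<h$, it has an edge *leaving* $(u,i)$ for $(v,i+1)$. The nodes $(u,0)$ are the *sources*. A *route* is a path with $h$ edges from layer $0$ to layer $h$. A *routing* is a set of $|V(Z)|$ vertex-disjoint routes.

A graph homomorphism that is injective on the edges at each vertex maps a cycle to a closed non-backtracking walk, which contains a cycle. We call such a map *locally injective*. The projection from $Z^h$ to $Z$ is locally injective, so the girth of $Z^h$ is at least that of $Z$.

Fix $\Delta=600$ and $t=10\Delta^2+1$, and write $g=18t^3(h+1)$.

**Definition 1 (Routing Instance).** A *routing instance* consists of the following.

- An oriented graph $Z$ of maximum degree at most $\Delta$, and a depth $h$.
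- Ten matchings $L_1,\dots,L_{10}$, possibly empty, on the nodes outside layer $h$. Their edges are called *links*. Each link $xy$ has a set of *forbidden pairs* $(e,e')$, where $e$ leaves $x$ and $e'$ leaves $y$.
- A set $\Pi$ of disjoint pairs of sources, and a graph $R$ on $V(Z)$.

We require two properties.

- **P1** Each $Z^h+L_i$ has girth greater than $g$.
- **P2** The two sources of each pair in $\Pi$ are at distance at least $g$ in $Z^h+L_1+\dots+L_{10}$.

A *solution* is a routing that does not use both edges of any forbidden pair, and in which the routes from each pair in $\Pi$ end at nodes $(v,h),(v',h)$ with $vv'\in E(R)$.

**Theorem 4.** *A routing instance with $|V(Z)|=w$ can be transformed, in time polynomial in $w$ and $h$, into an equivalent instance of $Q_0$ with $k=O(w)$.*

We first show how to keep chosen vertices apart. Let $H$ be a graph with an independent set of vertices called *hubs*. A subgraph is *separated* if none of its components contains two hubs. Let $\mathrm{sx}(H)$ be the largest cycle rank of a separated planar subgraph of $H$.

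**Lemma 2.** *Suppose that $H$ has $r\ge1$ hubs, each of degree at most $d$, where $d\ge1$. In polynomial time one can construct a connected graph $G$ and an integer $k_0=O(dr)$ with $\mathrm{ex}(G)=k_0+\mathrm{sx}(H)$.*

*Proof.* Take new vertices $p,q$. For each hub $v$, take new vertices $x_v,y_v$ and join both to $p$, $q$ and $v$. Replace each of these six edges by $d+1$ parallel paths of length two. The resulting graph $\Gamma$ is planar: draw $v$ inside the cycle $px_vqy_v$, and draw these cycles side by side. Let $k_0=\mu(\Gamma)$ and $G=H\cup\Gamma$. If $G$ is disconnected we finally add bridges, which does not change ex.

If $P'$ is a separated planar subgraph of $H$, each of its components meets $\Gamma$ in at most one vertex. So $\Gamma\cup P'$ is planar and has cycle rank $k_0+\mu(P')$.

Conversely, let $P\subseteq G$ be planar. Call a hub *broken* if, for one of its six edges, none of the $d+1$ paths lies wholly in $P$. If $j$ hubs are broken, then $\mu(P\cap\Gamma)\le k_0-dj$. Obtain $P'$ from $P\cap H$ by deleting the at most $dj$ edges at broken hubs.

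A path in $P'$ between unbroken hubs $v,v'$ would complete a subdivision of $K_{3,3}$ in $P$, with sides $\{p,q,v\}$ and $\{x_v,y_v,x_{v'}\}$. Hence $P'$ is separated, and

$$\mu(P)\le dj+\mu(P\cap\Gamma)+\mu(P')\le k_0+\mathrm{sx}(H).\qquad■$$

*Proof of Theorem 4.* We build a graph $H$ as follows.

Take $t$ disjoint copies of $Z^h$, called *legs*, and subdivide each of their edges once. The word *node* will not include subdivision vertices. Leg 1 is left as it is, and each matching $L_i$ is given $\Delta^2$ of the other legs. Distribute the forbidden pairs of each link of $L_i$ among these legs, at most one to a leg. In the leg that receives $(e,e')$, identify the subdivision vertices of $e$ and $e'$.

For each $v\in V(Z)$, add a *center* $z_v$ and join it by a *spoke* to the node $(v,h)$ of every leg. For each $vv'\in E(R)$, add the *$R$-edge* $z_vz_{v'}$. Finally, add a hub for each pair in $\Pi$ and a hub for each unpaired source. Join each hub by *feeders* to the copies of its one or two sources in all legs.

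There are at most $w$ hubs, each of degree at most $2t$. By Lemma 2, it suffices to prove that a solution exists if and only if

$$\mathrm{sx}(H)\ge(t-1)w+|\Pi|.\tag{3}$$

Given a solution, copy each route into every leg and add its feeders and spokes. This gives $t$ internally disjoint paths from a hub to a center. Since no forbidden pair is used, these bundles meet only at hubs. Add the $R$-edge for each pair in $\Pi$. The resulting subgraph is planar and separated, and it proves (3).

For the converse, let $P$ be a separated planar subgraph with $\mu(P)\ge(t-1)w+|\Pi|$. We may assume that $P$ is spanning.

*Step 1: Pieces.* Delete the hubs and the $R$-edges from $P$, and call the remaining components *pieces*. For a piece $J$, let $c$ be its cycle rank, $r$ its number of centers, and $\tau$ the number of feeders of $P$ that enter it. These feeders all come from one hub. Let $J^+$ be $J$ together with them, and put

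$$\mathrm{gain}(J)=\mu(J^+)=c+\max(\tau-1,0).$$

If $P$ has $\rho$ $R$-edges, then

$$\mu(P)\le\rho+\sum_J\mathrm{gain}(J).\tag{4}$$

A piece is *mixed* if its feeders enter copies of two different sources. It is *good* if it is not mixed, $r=1$ and $\tau>t/2$. Each source feeds at most one good piece.

Consider a leg given to $L_i$; for leg 1 take any $i$. The neighbors of each subdivision vertex lie on a path in $Z^h+L_i$, which is either a single edge or consists of $e$, a link and $e'$. These paths are edge-disjoint. A cycle of the leg with $\ell$ nodes therefore gives a closed trail of length at most $3\ell$ in $Z^h+L_i$. By P1, *every cycle in a leg has more than $g/3$ nodes.*

In the same way, a path with $\ell$ nodes in a piece gives a walk of length at most $3\ell$ in $Z^h+L_1+\dots+L_{10}$, because a center only joins copies of one node. By P2, *every mixed piece has at least $g/3$ nodes.*

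*Step 2: Weights.* Give each center weight 13, each spoke weight $a$, and each node weight $\eta$, where

$$a=1-\frac{14+1/t}{t}\ge\frac34,\qquad \eta=\frac1{t^2(h+1)}.$$

The total weight is $w(13+ta+1/t)=(t-1)w$. Also $\eta g/3=6t$. Let $W(J)$ be the weight of a piece $J$, and let $W'(J)=W(J)-13r$. We claim that

$$W'(J)\ge2ac\quad\text{for every piece},\tag{5}$$

$$W'(J)\ge a(2c+\tau)\quad\text{if $J$ is not mixed and }\tau\ge2.\tag{6}$$

In a plane graph that has a cycle, the boundary of every face contains a cycle. Choose one for each face of $J$ when proving (5), where we may assume $c\ge1$. Do the same for $J^+$ when proving (6). Charge each chosen cycle $a/2$ per spoke and $\eta/(\Delta+1)$ per node. A spoke lies on at most two faces and a node on at most $\Delta+1$. So the total charge is at most $W'(J)$.

A cycle inside a leg is charged at least $6t/(\Delta+1)\ge2a$. A cycle that avoids the hub and contains a center changes legs there, so it contains a second center. It thus has at least four spokes and is charged at least $2a$. This proves (5).

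In (6) there are $c+\tau$ faces, and at most $\tau$ of the chosen cycles contain the hub. The two feeders of such a cycle enter different legs, so it has at least two spokes and is charged at least $a$. This proves (6).

*Step 3: Weight pays for gain.* We show that $W(J)\ge\mathrm{gain}(J)$ if $J$ is good, and that $W(J)\ge\mathrm{gain}(J)+6r$ otherwise.

*Case 1: $\tau\le1$.* By (5), $W'(J)\ge c=\mathrm{gain}(J)$, which suffices.

*Case 2: $J$ is mixed.* Here $W'(J)\ge3c/2$ and $W'(J)\ge6t$. Combining these with coefficients $2/3$ and $1/3$ gives $W'(J)\ge c+2t\ge\mathrm{gain}(J)$, which suffices.

In the remaining cases $J$ is not mixed and $\tau\ge2$, so $r\ge1$. By (6),

$$W(J)-\mathrm{gain}(J)\ge(2a-1)c+13r+1-(1-a)\tau.\tag{7}$$

*Case 3: $J$ is not good.* If $r\ge2$, the right side of (7) is at least $13r-13-1/t\ge6r$. If $r=1$, then $\tau\le t/2$ and it is at least $7-1/(2t)\ge6$.

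*Case 4: $J$ is good.* The right side of (7) equals $(2a-1)c+(1-a)(t-\tau)-1/t$. This is positive unless $c=0$ and $\tau=t$.

So suppose that $c=0$ and $\tau=t$. Let $(u,0)$ be the source of $J$ and $z_v$ its center. Then $J$ contains all $t$ spokes at $z_v$, and a path $P_j$ from $(u,0)$ to $(v,h)$ in each leg $j$. If $J$ has more than $t(h+1)$ nodes, then $W(J)>t-1=\mathrm{gain}(J)$.

Assume instead that $J$ has at most $t(h+1)$ nodes, which is fewer than $g/3$. The path $P_1$ subdivides a path of $Z^h$. The image of that path in leg $j$ is a trail with the same ends as $P_j$. Its union with $P_j$ has too few nodes to contain a cycle. Hence the image is a path and equals $P_j$. Since $P_1$ has at least $h+1$ nodes, $J$ has exactly $t(h+1)$ nodes. Therefore $W(J)=\mathrm{gain}(J)$, and *the paths $P_j$ are the images of a single route.* This is the only way in which a good piece can have $W(J)=\mathrm{gain}(J)$.

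*Step 4: Counting.* Call a center *good* if its piece is good, and let $b$ be the number of other centers. By Step 3,

$$\sum_J\mathrm{gain}(J)\le(t-1)w-6b.$$

Since $P$ is separated, each of its components has at most two good centers. If it has two, they are fed by the sources of a pair in $\Pi$. So at most $|\Pi|$ $R$-edges of $P$ have two good ends, and at most $2b$ have exactly one. By planarity, at most $3b$ have none. Now (4) gives

$$(t-1)w+|\Pi|\le\mu(P)\le(t-1)w+|\Pi|-b.$$

Thus $b=0$ and equality holds throughout. There are $w$ good pieces, and each determines a route. These routes are disjoint in leg 1, so they form a routing. Their images in every leg are disjoint paths, so no forbidden pair is used. Finally, $\rho=|\Pi|$, so every pair in $\Pi$ has its $R$-edge. The routing is a solution. ■

### 4.2 From constraints to routing

Two routings differ in at least a whole cycle, so a network of large girth has no local switches. The next lemma lets us steer many routes independently in spite of this. It combines routing by expansion, as in multibutterflies [23], with a robustly matchable bipartite graph of the kind used by Montgomery [21].

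**Lemma 3.** *There is a constant $0<\gamma\le1/20$ such that, for every large $s$, one can construct in time $s^{O(1)}$:*

- *an oriented graph $Y(s)$ with $O(s)$ vertices, maximum degree at most 596 and girth at least $\gamma\log s$;*
- *a set $S$ of at least $24s$ of its vertices;*
- *a coloring of its arcs by $\{0,1,2\}$.*

*These have the following property. For every $A\subseteq S$ with $|A|\le s$ and every $\chi:A\to\{0,1,2\}$, there is a permutation $\pi$ of the vertices such that every $u\pi(u)$ is an arc and, for $u\in A$, this arc has color $\chi(u)$ and ends in $S$.*

*Proof.* Let $\gamma=\min(c_0,1/20)$. Take graphs $X_1$ and $X_2$ from Proposition 1, with $\ell=12s$ and $\ell=10^8s$ respectively. Let $S=V(X_1)$, so that $24s\le|S|\le48s$.

Give $X_1$ an Eulerian orientation, and color the 297 arcs leaving each vertex so that each color is used 99 times. Let $U,U'$ be the sides of $X_2$, and let $M$ be a perfect matching of $X_2$. Orient $M$ from $U'$ to $U$, and all other edges of $X_2$ from $U$ to $U'$.

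For each $u\in S$, add an arc from $u$ to a *port* $\phi(u)\in U'$ and an arc to $u$ from a *port* $\psi(u)\in U$. Choose the ports one at a time. Each must be at distance at least three in $X_2$ from all earlier ports, and at distance at least $\gamma\log s$ from $u$ in the current graph. These conditions exclude at most $96s\cdot4\cdot10^5+O(\sqrt s)<10^8s$ vertices, so a choice exists. Give color 0 to all arcs outside $X_1$. The bounds on size, degree and girth hold.

Now fix $A$ and $\chi$. Let $A'\subseteq A$ be a nonempty set on one side of $X_1$. Let $B$ be the set of heads of those arcs of $X_1$ that leave some $u\in A'$ with color $\chi(u)$. If $|B|<|A'|$, then (1) gives

$$99|A'|\le(594/12+49)|A'|,$$

which is false. By Hall's theorem, applied to each side, there is an injection $\pi:A\to S$ along arcs of the required colors.

Extend $\pi$ as follows. Send each $u\in S\setminus A$ to $\phi(u)$. For each $v\in S\setminus\pi(A)$, send $\psi(v)$ to $v$. Send $U'$ to $U$ along $M$. It remains to find a perfect matching in the subgraph of $X_2-M$ between

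$$U_0=U\setminus\psi(S\setminus\pi(A))\quad\text{and}\quad U_0'=U'\setminus\phi(S\setminus A).$$

These sets have equal size. No vertex of $X_2$ is adjacent to two ports, so the subgraph has minimum degree at least 592.

Suppose that $B\subseteq U_0$ violates Hall's condition. Then so does the set of vertices of $U_0'$ with no neighbor in $B$, and the two neighborhoods have total size less than $|U_0|$. So one of the two violating sets, say $B'$, has fewer than $|U|/2$ neighbors. Now (1) gives $592|B'|\le(297+49)|B'|$, a contradiction. ■

Links are placed greedily, in the manner of Erdős and Sachs [8].

**Lemma 4.** *Let $X$ and $F$ be graphs of maximum degree at most 600 and 10 respectively. Suppose that an independent set of $F$, possibly empty, has been placed at distinct vertices of $X$. Call the other $\ell$ vertices of $F$ free. Let $B$ be a set of at least $\ell+2^{10g+4}$ unoccupied vertices of $X$.*

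*In polynomial time one can place the free vertices at distinct vertices of $B$ so that the following holds. If $F'\subseteq E(F)$ has at most one edge at each free vertex, then no cycle of length at most $g$ in $X+F'$ uses an edge of $F'$.*

*Proof.* The current graph consists of $X$ and the edges of $F$ whose ends are both placed. Put the next free vertex at an unoccupied vertex of $B$ whose distance in the current graph from each of its placed neighbors is at least $g$. The distance condition excludes at most $10\cdot2^{10g}$ vertices, so this is possible. Each step adds at most one edge of $F'$. On any cycle, the last edge of $F'$ to be added therefore joined vertices at distance at least $g$. ■

*Proof of Theorem 3.* In both items we start from SPARSE CSP with $N$ variables; in item 1 we have $D=3$ and $N=O(m)$. Instances with bounded $N$ are solved directly. Put

$$\epsilon=\frac{\gamma}{40t^3},\qquad h=\lfloor\epsilon\log N\rfloor.$$

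For large $N$ we have $g<(\gamma/2)\log N$. Hence $2^{10g+4}\le N$, and $Y(s)$ has girth greater than $g$ whenever $s\ge\sqrt N$. Split the constraint graph greedily into five matchings $M_1,\dots,M_5$.

*Item 1.* Let $s=\lceil2N/h\rceil$ and $Z=Y(s)$. Fix $A\subseteq S$ of size $s$. By Lemma 4, place the variables at nodes in $A\times\{0,\dots,h-1\}$ so that each $Z^h+M_i$ has girth greater than $g$. These matchings are the links, and $\Pi$ and $E(R)$ are empty.

In a routing, the value of a variable is the color of the edge by which the routing leaves its node. For each link, forbid the pairs of edges whose colors violate its constraint. A solution then gives a satisfying assignment. Conversely, Lemma 3, applied with the set $A$ in each layer, realizes every assignment by a routing. Theorem 4 gives $k=O(s)=O(m/\log m)$.

*Item 2.* Let $Y=Y(N)$. By Lemma 4, place the variables at vertices of $S$ so that each $Y+M_i$ has girth greater than $g$. For large $N$ we have $D\le N^\epsilon\le3^h$, so we may fix a map from $\{0,1,2\}^h$ onto the domain. The colors along a route of $Y^h$ then determine a value.

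In a routing of $Y^h$, the value of a variable $x$ is that of the route from $(x,0)$. Every assignment is realized by some routing. To see this, apply Lemma 3 layer by layer, taking for $A$ the current positions of the $N$ routes that start at variables. These positions stay in $S$.

We need one copy of this routing for each matching. Let $s^*=11|V(Y)|$ and $Y_*=Y(s^*)$, and fix a subset $A^*$ of size $s^*$ of the set $S$ of $Y_*$. Let $Z$ be the disjoint union of $Y_*$ and five copies $Y_1,\dots,Y_5$ of $Y$.

For each node of $Y^h$ outside layer $h$, label the edges leaving it by distinct ten-bit strings. Attach to the node a star with ten leaves, one for each bit position. Let $X$ be the disjoint union of $Y_*^h$ and $Y^h$, with the constraint graph added in layer 0 of $Y^h$. There are $10h|V(Y)|$ leaves, so Lemma 4 lets us place them in $A^*\times\{0,\dots,h-1\}$.

Let $X_i$ consist of $Y_*^h$, $Y^h+M_i$ and all the stars. The projection from $Y^h+M_i$ to $Y+M_i$ is locally injective, and each leaf lies on just one star edge. Hence $X_i$ has girth greater than $g$.

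In $Z^h$, link each leaf to the five copies of its node. Forbid a pair of edges unless the color of the edge at the leaf equals the corresponding bit in the label of the other edge. The links form disjoint copies of $K_{5,10}$, so they split into ten matchings $L_1,\dots,L_{10}$. A routing that avoids the forbidden pairs is the same in all five copies. Conversely, any routing repeated in the five copies extends to one that avoids them, by Lemma 3 applied to $Y_*$ in each layer.

For each $xy\in M_i$, put the sources $(x,0),(y,0)$ of $Y_i^h$ into $\Pi$ as a pair. Join $v,v'\in V(Y_i)$ in $R$ whenever, for some $xy\in M_i$, there are routes from $(x,0)$ to $(v,h)$ and from $(y,0)$ to $(v',h)$ whose values satisfy the constraint $xy$. Each source starts at most $596^h\le N$ routes, so $R$ can be computed in polynomial time.

Identifying the five copies maps each $Z^h+L_j$ locally injectively into $X_1$. This gives P1. It also maps a path between paired sources of $Y_i^h$, using any links, to a walk in $X_i-M_i$ between the ends of an edge of $M_i$. This gives P2.

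By the above, a satisfying assignment yields a solution. Conversely, take a solution and a constraint $xy\in M_i$, and let the routes of $x$ and $y$ end at $v$ and $v'$. The edge $vv'$ of $R$ arises from routes that lead from some $\tilde x$ to $v$ and from some $\tilde y$ to $v'$, where $\tilde x\tilde y\in M_i$.

If $(\tilde x,\tilde y)\ne(x,y)$, then $Y+M_i$ has a cycle of length at most $4h+2<g$ through the edge $xy$, which is impossible. So $(\tilde x,\tilde y)=(x,y)$. The girth of $Y^h$ exceeds $2h$, so a route is determined by its ends. Hence the values of $x$ and $y$ satisfy the constraint.

Since $|V(Z)|=O(N)$, Theorem 4 gives $k=O(N)$. ■

### 4.3 Running time, offsets and kernels

Theorem 3 immediately gives the following.

**Corollary 1.** *Under Hypothesis 1, $Q_0$ has no $2^{o(k\log k)}n^{O(1)}$ time algorithm. Without any hypothesis, a $2^{O(k)}n^{O(1)}$ algorithm for $Q_0$ would solve 3-SAT in time $2^{O(m/\log m)}$, and a $2^{o(k\sqrt{\log k})}n^{O(1)}$ algorithm would solve it in time $2^{o(m/\sqrt{\log m})}$.*

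We return to offsets, using the padding idea of [19].

**Theorem 5.** *Let $f(n)\le n/2$ be computable in time polynomial in $n$.*

1. *If $f(n)=O(\log n/\log\log n)$, then $Q_f$ is in FPT.*
2. *If $f(n)=\omega(\log n/\log\log n)$ and Hypothesis 1 holds, then $Q_f$ is not solvable in polynomial time even for $k=0$.*
3. *If $f(n)=\Omega(\log n)$ and $Q_f$ is in FPT, then 3-SAT is solvable in time $2^{O(m/\log m)}$.*

*Proof.* For item 1, apply Theorem 2 with parameter $f(n)+k$. If $k\le f(n)$, the time is polynomial in $n$. Otherwise it is $2^{O(k\log k)}+n^{O(1)}$.

For the other items, let $(G,k)$ be an instance of $Q_0$ with $n_0$ vertices. Find the least $n\ge2n_0+2$ with $f(n)\ge k$. Attach a pendant edge to $G$, and add $f(n)-k$ vertices adjacent to both of its ends. Then add pendant vertices until there are exactly $n$ vertices. The new graph $G'$ has

$$\mathrm{ex}(G')=\mathrm{ex}(G)+f(n)-k.$$

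So $(G',0)\in Q_f$ if and only if $(G,k)\in Q_0$. We have $n\le O(n_0)+2^{o(k\log k)}$ in item 2, and $n\le O(n_0)+2^{O(k)}$ in item 3. Both items now follow from Corollary 1. ■

The bound for kernels needs only a routine reduction from Hamiltonicity.

**Theorem 6.** *Unless NP ⊆ coNP/poly, $Q_0$ has no generalized kernel of size $O(k^{2-\delta})$ for any $\delta>0$.*

*Proof.* Jansen and Pieterse [12, Theorem 12] proved this statement for DIRECTED HAMILTONIAN CYCLE, parameterized by the number of vertices. Given a digraph, replace each vertex $v$ by a path $v_1v_2v_3v_4$ and each arc $uv$ by the edge $u_4v_1$. The resulting bipartite graph $B$ is Hamiltonian exactly when the digraph is. Let $\ell=|V(B)|$, and obtain $G$ by adding two nonadjacent vertices $p,q$, each joined to all of $B$.

A Hamiltonian cycle, together with the edges at $p$ and $q$, is a planar graph with $3\ell$ edges. Conversely, a planar subgraph of $G$ with $3\ell$ edges is a spanning triangulation with $2\ell$ faces. Every face contains $p$ or $q$, and each of these lies on at most $\ell$ faces. So $p$ has degree $\ell$, and its neighbors in cyclic order form a Hamiltonian cycle of $B$.

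Thus $(G,2\ell-1)$ is an equivalent instance of $Q_0$, and its parameter is linear in the number of vertices of the digraph. ■

*Remark.* MAX PLANAR SUBGRAPH can be solved in time $2^{O(n)}$ [3]. Under Hypothesis 1, Corollary 1 therefore also rules out kernels with $o(k\log k)$ vertices.

## 5 Conclusion

Above its tight lower bound, MAX PLANAR SUBGRAPH has a kernel with $O(k^2)$ edges and an algorithm with parameter dependence $2^{O(k\log k)}$. The exponent of the kernel is optimal unless NP ⊆ coNP/poly. Under Hypothesis 1, the exponent of the algorithm is optimal up to a constant factor, and the linear offset of [19] can be lowered to $\omega(\log n/\log\log n)$. Offsets of order $\log n/\log\log n$ are tractable unconditionally.

We have not derived the tight running time bound from a standard assumption such as FPT ≠ W[1], and it would be valuable to do so. We also do not know whether there is a kernel with $O(k\log k)$ vertices.
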